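# HYPERPLANES IN LINEAR SPACES OF THE SECOND CATEGORY

Claude

*Autonomous unpublished manuscript*

**Introduction.** The boundedness theorems of Kolomý [1, §2] are stated for normed spaces of the second category in themselves, complete or not. Remark 3 of that paper derives the continuity of a linear Gâteaux differential from a topological property of its kernel. These two ideas suggest the following problem.

*Let X be a normed space of the second category in itself. Is every hyperplane of X of the second category in itself? Equivalently, must a linear functional on X be continuous if its kernel is of the first category in X?*

The analogous question for barrelled spaces has a positive answer, even for countable codimension [2]. For Banach spaces the problem goes back to Klee and Wilansky [3], see also [4]. Arias de Reyna [5] obtained counterexamples from Martin's axiom, and his result was extended to other Baire spaces (see [6, Chapter 1], [7]). All earlier counterexamples known to us require axioms beyond ZFC.

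We show that the status of the problem depends on separability. In the first section we construct, in ZFC, a nonseparable inner product space of the second category in itself which has a dense hyperplane of the first category (Theorem 1). Thus the general problem has a negative answer without any additional axiom.

The other two sections show that no separable example can be constructed in ZFC, provided ZFC is consistent. We construct a model in which every subspace of codimension less than $\mathfrak c$ of every separable metrizable linear space of the second category in itself is again of the second category in itself (Theorems 3, 4). Completeness is not assumed. Hence the separable problem is independent of ZFC (Corollary 1). The proof combines a forcing construction with a criterion valid in ZFC (Theorem 2), which rests on a theorem about radial projections of plane sets [9]. Related work is discussed at the end of each section.

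## 1. A space of the second category with a dense hyperplane of the first category.

All linear spaces are real. A hyperplane is a linear subspace of codimension one, not necessarily closed. A topological linear space of the second category in itself is a Baire space. A dense subspace is of the second category in itself if and only if it is so in the whole space. By the Kuratowski–Ulam theorem, if $W$ is of the second category in a metric space $Y$, then so is $W\times\mathbb R$ in $Y\times\mathbb R$. We refer to [10], [11] for standard facts of descriptive and general set theory.

**Theorem 1.** *There is an inner product space $X$ of density $\mathfrak c^+$ which is of the second category in itself and contains a dense hyperplane of the first category.*

We need three lemmas. Let $d_n(r)$ be the distance of $r\in\mathbb R$ from $\frac1n\mathbb Z$, and put
$$L_m=\{z\in\mathbb R^m:\ \max_i d_n(z_i)<2^{-n}\text{ for infinitely many } n\}.$$
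In a bounded region, the $n$-th condition describes $O(n^m)$ cubes of side $2^{1-n}$. Hence $L_m$ has Hausdorff dimension zero.

For a countable subfield $K\subset\mathbb R$, let $N(K)$ consist of all quotients $\ell(z)/\ell'(z)$, where $m\ge1$, $\ell,\ell'$ are linear forms on $\mathbb R^m$ with coefficients in $K$, $z\in L_m$ and $\ell'(z)\ne0$. It is a countable union of Lipschitz images of subsets of the $L_m$, so it is Lebesgue null.

For an infinite set $I$, let $G(I)$ consist of those $(y,r)\in\ell_2(I)\times\mathbb R$ for which
$$\max\big(d_n(r),\ \sup_{\xi\in I} d_n(y(\xi))\big)<2^{-n}$$
for infinitely many $n$. This is a $G_\delta$-set containing all finitely supported rational vectors, so it is residual.

**Lemma 1.** *Let $y_1,\dots,y_k\in\ell_2(I)$ be linearly independent and $t_1,\dots,t_k\in\mathbb R$. Let $K$ be a countable subfield of $\mathbb R$ containing $t_2,\dots,t_k$ and all coordinates of all the $y_j$. If $t_1\notin N(K)$ and $s_1\neq0$, then $\sum_j s_j(y_j,t_j)\notin G(I)$.*

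**Proof.** Denote the sum by $(y,r)$. Choose $\xi_1,\dots,\xi_k$ so that the matrix $(y_j(\xi_i))$ is invertible. The $s_j$ are then linear forms in $y(\xi_1),\dots,y(\xi_k)$ with coefficients in $K$. If $(y,r)\in G(I)$, then $(y(\xi_1),\dots,y(\xi_k),r)\in L_{k+1}$, and
$$t_1=\Big(r-\sum_{j\ge2}s_jt_j\Big)\Big/s_1\in N(K).\qquad\square$$

Put $\kappa=\mathfrak c^+$ and $Y=\ell_2(\kappa)$. Cardinals are regarded as initial ordinals.

**Lemma 2.** *Let $\Phi$ assign a finite subset of $\kappa$ to each finite subset of $\kappa$. For a residual set of $y\in Y$ we have $\Phi(F)\subset\operatorname{supp}y$ for every finite $F\subset\operatorname{supp}y$.*

**Proof.** Let $O_n$ consist of the $y$ satisfying this inclusion for all subsets $F$ of the finite set $\{\xi:|y(\xi)|\ge1/n\}$. A sufficiently small perturbation of $y$ cannot enlarge this finite set, so $O_n$ is open. It is dense, because the finitely many missing coordinates can be given arbitrarily small nonzero values. Take $\bigcap_n O_n$. $\square$

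The next lemma is due to Fleissner and Kunen [12]. We include the proof.

**Lemma 3.** *Let $S'\subset\kappa$ be stationary, and for $\alpha\in S'$ let $f_\alpha:\omega\to\alpha$ have cofinal range. There is a closed unbounded set $E\subset\kappa$ such that each $\delta\in E$ of cofinality $\omega$ admits a cofinal map $f:\omega\to\delta$ every finite initial segment of which is an initial segment of some $f_\alpha$, $\alpha\in S'$.*

**Proof.** Call a finite sequence $\sigma$ good if $\{\alpha\in S':\sigma\subset f_\alpha\}$ is stationary. The empty sequence is good. By finitely many applications of Fodor's lemma, for each good $\sigma$ and each $\gamma<\kappa$ there is a good proper extension $\sigma^\gamma$ of $\sigma$ having a value above $\gamma$. Let $E$ be a closed unbounded set of ordinals closed under $(\sigma,\gamma)\mapsto\sigma^\gamma$. For $\delta\in E$ of cofinality $\omega$, iterate this operation along a sequence of ordinals $\gamma$ cofinal in $\delta$. $\square$

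**Proof of Theorem 1.** Fix a bijection $\langle\cdot,\cdot\rangle:\kappa\times\kappa\to\kappa$ and surjections $g_\gamma:\mathfrak c\to\gamma$ for $0<\gamma<\kappa$. Call a nonempty countable set $C\subset\kappa$ *regular* if it has no largest element and
$$C\cap\gamma=g_\gamma(C\cap\mathfrak c)\quad\text{for all nonzero }\gamma\in C,\tag{1}$$
$$\langle\xi,\eta\rangle\in C\iff \xi\in C\text{ and }\eta\in C.\tag{2}$$
Regularity follows from closure under a suitable map $\Phi$ as in Lemma 2. For (1), one closes under $(\gamma,i)\mapsto g_\gamma(i)$ and $(\gamma,\xi)\mapsto\min g_\gamma^{-1}(\xi)$. Thus the vectors with regular support form a residual subset of $Y$.

A *label* is a triple $(T,v,K)$, where $T$ is a countable subset of $\mathfrak c$, $v$ is a real function on a countable ordinal, and $K$ is a countable subfield of $\mathbb R$ containing the range of $v$. There are $\mathfrak c$ labels. Split the ordinals of cofinality $\omega$ below $\kappa$ into disjoint stationary sets $S_\rho$, one for each label $\rho$. For $\alpha\in S_\rho$ write $\rho=(T_\alpha,v_\alpha,K_\alpha)$, and choose
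$$t_\alpha\in[1,2]\setminus N(K_\alpha).$$

Let $A$ consist of all $a\in Y$ whose support $C$ is regular and satisfies the following conditions, where $\alpha=\alpha(a)=\sup C$:

(a) $C\cap\mathfrak c=T_\alpha$;

(b) the composition of $a$ with the increasing enumeration of $C$ is $v_\alpha$;

(c) $K_\beta\cup\{t_\beta\}\subset K_\alpha$ for every limit point $\beta<\alpha$ of $C$.

A limit point of $C$ is an ordinal $\beta>0$ with $\beta=\sup(C\cap\beta)$. It has cofinality $\omega$.

*Step 1. The set $A$ is dense and of the second category in $Y$.*

Let $U_0$ be nonempty and open, and let $U_1,U_2,\dots$ be open and dense. We show that $A$ meets $Q=\bigcap_jU_j$. We may suppose that all vectors in $Q$ have regular support.

Let $E\subset\kappa$ be closed and unbounded. By Lemma 2, the support of some $y\in Q$ is closed under $\xi\mapsto\min(E\setminus(\xi+1))$, and then $\sup\operatorname{supp}y\in E$. So the ordinals $\sup\operatorname{supp}y$, $y\in Q$, form a stationary set.

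For each $\alpha$ in this set choose $y_\alpha\in Q$ with support $C_\alpha$ and $\sup C_\alpha=\alpha$. Choose a bijection $f_\alpha:\omega\to C_\alpha$. Record the following data:

- the numbers $r_n=y_\alpha(f_\alpha(n))$;
- the relation $\{(m,n):f_\alpha(m)<f_\alpha(n)\}$;
- the restriction of $f_\alpha$ to $f_\alpha^{-1}(\mathfrak c)$;
- positive numbers $\varepsilon_j\le\operatorname{dist}(y_\alpha,Y\setminus U_j)$;
- a countable field $K\subset\mathbb R$ containing all $r_n$ and all $K_\beta\cup\{t_\beta\}$, where $\beta<\alpha$ is a limit point of $C_\alpha$.

There are only $\mathfrak c$ possible records, so the record is constant on a stationary set $S'$. It determines a label $\rho=(T,v,K)$, where $T=C_\alpha\cap\mathfrak c$ and $v$ lists the nonzero coordinates of $y_\alpha$ in their order.

Apply Lemma 3 to $S'$ and take $\delta\in E\cap S_\rho$ with the corresponding $f$. The map $f$ is injective. Define $a(f(n))=r_n$, and $a=0$ outside the range $C$ of $f$. If $\alpha\in S'$ and $f_\alpha$ agrees with $f$ below $m$, then
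$$\|a-y_\alpha\|\le2\Big(\sum_{n\ge m}r_n^2\Big)^{1/2}.$$
Hence $\operatorname{dist}(a,Y\setminus U_j)\ge\varepsilon_j$ for all $j$. So $a\in Q$, and $C$ is regular. We have $\sup C=\delta$, and the common record gives (a) and (b).

To verify (c), let $\beta<\delta$ be a limit point of $C$ and put $\gamma=\min(C\setminus\beta)$. Choose $\alpha\in S'$ with $\gamma\in C_\alpha$. By (1),
$$C_\alpha\cap\gamma=g_\gamma(T)=C\cap\gamma=C\cap\beta.$$
Thus $\beta$ is a limit point of $C_\alpha$ below $\alpha$, and $K_\beta\cup\{t_\beta\}\subset K=K_\delta$. This proves that $a\in A$.

*Step 2. The set $A$ is linearly independent.*

Suppose that $a,a'\in A$ have the same ordinal $\alpha$, and that the intersection of their supports is cofinal in $\alpha$. By (1) and (a) the supports coincide, and by (b) we get $a=a'$.

Now let $a_1,\dots,a_k\in A$ be distinct, with supports $C_i$ and ordinals $\alpha_1\ge\dots\ge\alpha_k$. By the preceding observation, $C_i$ has a nonempty final segment $C_i'$ such that
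$$C_i'\cap C_j=\emptyset\quad\text{whenever } j\ne i,\ \alpha_j\le\alpha_i.\tag{3}$$
For $\xi_i\in C_i'$, the matrix $(a_j(\xi_i))$ is triangular with nonzero diagonal. This proves independence.

Let $W$ be the span of $A$, and let $\varphi$ be the linear functional on $W$ with $\varphi(a)=t_{\alpha(a)}$ for $a\in A$. Put
$$X=W\times\mathbb R,\qquad H=\{(y,\varphi(y)):y\in W\}.$$
By Step 1, $X$ is dense and of the second category in the Hilbert space $Y\times\mathbb R$. Since $\varphi\ge1$ on the dense set $A$, the functional $\varphi$ is discontinuous. Hence $H$ is a dense hyperplane of $X$.

*Step 3. The hyperplane $H$ is of the first category.*

It suffices to prove that $(y,\varphi(y))\notin G(\kappa)$ whenever $y\in W$ has regular support $C$. Write $y=\sum_{i\le k}s_ia_i$ with all $s_i\ne0$, in the notation of Step 2.

The ordinal $\xi_1$ belongs to $C$ and to no $C_j$ with $j>1$. If $\eta\in C$, then $\langle\xi_1,\eta\rangle$ lies in $C$, hence in some $C_j$. By (2) this $C_j$ contains both $\xi_1$ and $\eta$, so $j=1$. Therefore
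$$C\subset C_1.\tag{4}$$
If $j\ge2$ and $\alpha_j=\alpha_1$, then (3) gives $\xi_j\in C\setminus C_1$, which is impossible. Thus $\alpha_j<\alpha_1$ for all $j\ge2$.

Let $j\ge2$ and $\xi\in C_j'$. We claim that $\xi\in C_l$ for some $l$ with $\alpha_l>\alpha_j$. Otherwise $y(\xi)=s_ja_j(\xi)\ne0$ by (3), and (4) shows that $l=1$ will do after all. Consequently $\alpha_j$ is a limit point of some $C_l$ with $\alpha_l>\alpha_j$. By (c) and induction on $j$,
$$K_{\alpha_j}\cup\{t_{\alpha_j}\}\subset K_{\alpha_1}\qquad(j\ge2).$$
By (b), the field $K_{\alpha_1}$ therefore contains all coordinates of all the $a_j$. Since $t_{\alpha_1}\notin N(K_{\alpha_1})$, Lemma 1 gives $(y,\varphi(y))\notin G(\kappa)$. $\square$

A separable example is easy to obtain from an additional hypothesis, by transfinite induction as in [5].

**Proposition 1.** *Let $\nu$ be the least cardinality of a set of reals of the second category. If $\mathbb R$ is not the union of fewer than $\nu$ null sets, then some separable inner product space of the second category in itself has a dense hyperplane of the first category.*

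**Proof.** Let $W\subset\ell_2$ be the span of a set of the second category and of cardinality $\nu$. Well-order a Hamel basis $(y_\alpha)$ of $W$ in type at most $\nu$.

Choose $t_\alpha$ inductively outside $N(K)$ for every field $K$ generated by the coordinates of $y_\alpha$, the coordinates of finitely many earlier $y_\beta$, and the corresponding $t_\beta$. Fewer than $\nu$ null sets are involved at each step, and they cannot cover a half-line. So we can also require $t_n>n\|y_n\|$ for $n<\omega$.

The functional $y_\alpha\mapsto t_\alpha$ is discontinuous. By Lemma 1, its graph in $W\times\mathbb R$ meets $G(\omega)$ only at zero. $\square$

**Remarks.** The hypothesis of Proposition 1 holds under the continuum hypothesis, under Martin's axiom, and in the Cohen model. Stationary sets were used in [12] to obtain Baire metric spaces whose product is not Baire; for linear versions see [13], [14]. The distribution of labels over stationary sets is modelled on Shelah's black boxes [15, Chapter XIII]. In contrast to Theorem 1, Rabier [8, Corollary 3.2] showed that a slab of positive width between two level sets of a discontinuous linear functional on a Baire topological linear space is always a Baire space.

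## 2. A criterion for the second category.

In this section $X$ is an infinite-dimensional separable F-space, that is, a complete metrizable topological linear space. Local convexity is not assumed. We fix $0\ne e\in X$ and denote by $q:X\to Y=X/\mathbb Re$ the quotient map. A closed set $Z\subset X$ is called *wide* if $q(Z)$ has nonempty interior.

**Theorem 2.** *Let $H$ be a dense linear subspace of $X$ such that $H+\mathbb Re$ is of the second category. Suppose that there is a countable family $\mathcal Z$ of wide sets with the following property:*

$(*)$ *whenever countably many closed sets cover $H$, one of them contains a member of $\mathcal Z$.*

*Then $H$ is of the second category.*

We use the following known results. Here $\dim$ denotes Hausdorff dimension.

(I) (Orponen, Shmerkin and Wang [9, Theorem 1.1].) Let $K_1,K_2\subset\mathbb R^2$ be nonempty Borel sets, with $K_1$ not contained in a line. Put $\pi_z(z')=(z'-z)/|z'-z|$. Then
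$$\sup_{z\in K_1}\dim\pi_z(K_2\setminus\{z\})\ge\min(\dim K_1,\dim K_2,1).$$

(II) If $A,A'\subset\mathbb R$ are compact and $\dim A+\dim A'>1$, then $A+rA'$ has positive Lebesgue measure for almost every $r$. This is Marstrand's projection theorem combined with $\dim(A\times A')\ge\dim A+\dim A'$; see [16, Chapters 8, 9].

(III) (Steinhaus.) The sum of two compact subsets of $\mathbb R$ of positive measure contains an interval.

Call a closed set $Z$ *proper* if every sequence in $Z$ whose image under $q$ converges has a convergent subsequence. In this case $q(Z)$ is closed, and $Z\cap q^{-1}(K)$ is compact for compact $K$. Call a wide set *flat* if it lies in a closed affine hyperplane, and *nowhere flat* if it contains no flat wide set.

**Lemma 4.** *Every wide set contains a proper wide set which is either flat or nowhere flat.*

**Proof.** Take a closed balanced neighbourhood $U$ of zero with $e\notin U+U+U$. Every closed subset of a translate of $U$ is proper. Indeed, if $(z_j)$ lies in such a set and $(qz_j)$ converges, then $z_j-t_je$ converges for suitable real $t_j$. For large $j,l$ we get $(t_j-t_l)e\in U+U+U$, so $(t_j)$ is bounded.

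Cover the given wide set by countably many translates of $U$. By Baire's theorem in $Y$, one of the resulting pieces is wide. If this piece contains a flat wide set, pass to that subset. $\square$

For $I\subset\mathbb R$ write $IZ=\{sz:s\in I,\ z\in Z\}$. Below, $I_1,I_2,\dots$ are nonempty open subintervals of $(0,\infty)$.

**Lemma 5.** *Let $Z_1,Z_2$ be proper wide sets, with $Z_1$ nowhere flat. Then $I_1Z_1+I_2Z_2$ contains a set $x+Ae$, where $x\in X$ and $A\subset\mathbb R$ is compact with $\dim A>1/2$.*

**Proof.** Choose nonempty open sets $O\subset q(Z_1)$ and $V\subset Y\setminus\{0\}$ with $O+V\subset q(Z_2)$. We first claim that there are $u\in O$ and $v\in V$ such that
$$Z_1\cap q^{-1}(u+[-\varepsilon,\varepsilon]v)\ \text{ is not contained in a line for any }\varepsilon>0.\tag{5}$$

Suppose not. Then each $u\in O$ has exactly one preimage $\psi(u)$ in $Z_1$. The map $\psi$ is continuous because $Z_1$ is proper. It is locally affine, hence affine, on each segment in $O$ parallel to a vector of the open cone $V^*=\bigcup_{t>0}tV$.

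Fix $u_0\in O$ and a balanced open neighbourhood $U$ of zero in $Y$ with $u_0+U+U\subset O$. Choose $v_0\in U\cap V^*$ and a balanced open neighbourhood $U'$ of zero such that
$$v_0+U'\subset U\cap V^*,\qquad 2v_0+U'+U'\subset V^*.$$
For $v,v'\in v_0+U'$, the map $(a,b)\mapsto\psi(u_0+av+bv')$ on $[0,1]^2$ is affine in each variable and on the diagonal. Its coefficient of $ab$ therefore vanishes, and
$$\psi(u_0+v)+\psi(u_0+v')=\psi(u_0)+\psi(u_0+v+v').$$
Put $\Lambda(h)=\psi(u_0+v_0+h)-\psi(u_0+v_0)$ for $h\in U'$. The last identity shows that $\Lambda(h)+\Lambda(h')$ depends only on $h+h'$. Thus $\Lambda(h+h')=\Lambda(h)+\Lambda(h')$ whenever $h,h',h+h'\in U'$.

The formula $\Lambda(y)=n\Lambda(y/n)$, for large $n$, extends $\Lambda$ to a continuous additive, hence linear, map $Y\to X$. Since $q\Lambda$ is the identity, $\Lambda(Y)=\ker(\mathrm{id}-\Lambda q)$ is a closed hyperplane. The intersection of $Z_1$ with $\psi(u_0+v_0)+\Lambda(Y)$ is then a flat wide set. This contradiction proves the claim.

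Take $u,v$ as in (5), with preimages $\tilde u,\tilde v\in X$. Use the coordinates $(b,t)\mapsto\tilde u+b\tilde v+te$ in the affine plane $q^{-1}(u+\mathbb Rv)$. Fix $s_i\in I_i$ and put $\rho=s_1+s_2$, $b_0=s_2/\rho$.

For small $\varepsilon>0$, let $K_1$ be the part of $Z_1$ in this plane with $|b|\le\varepsilon$, and let $K_2$ be the part of $Z_2$ with $|b-1|\le\varepsilon$. These sets are compact and project onto the respective intervals, so their dimensions are at least one. We take $\varepsilon<\min(b_0,1-b_0)$ so small that
$$\theta=\frac{b_0-b_1}{b_2-b_1}\quad\text{satisfies}\quad\rho(1-\theta)\in I_1,\ \ \rho\theta\in I_2$$
whenever $|b_1|\le\varepsilon$ and $|b_2-1|\le\varepsilon$.

By (5) and (I), there is $z_1=(b_1,t_1)\in K_1$ for which the compact set of slopes
$$\Sigma=\{(t_2-t_1)/(b_2-b_1):(b_2,t_2)\in K_2\}$$
has dimension greater than $1/2$. If $z_2\in K_2$ has slope $m$ as seen from $z_1$, then $(1-\theta)z_1+\theta z_2$ has coordinates $(b_0,\ t_1+(b_0-b_1)m)$. Multiplying this vector of $X$ by $\rho$ gives an element of $I_1Z_1+I_2Z_2$. The lemma follows with $A=\rho(b_0-b_1)\Sigma$. $\square$

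**Lemma 6.** *If $Z_1,\dots,Z_9$ are proper, wide and nowhere flat, then $\sum_{i=1}^9I_iZ_i$ is somewhere dense in $X$.*

**Proof.** Choose open intervals $I_3',I_4'$ and an open interval $J\ni1$ such that $JI_i'\subset I_i$ for $i=3,4$. Lemma 5 gives
$$x+Ae\subset I_1Z_1+I_2Z_2,\qquad x'+A'e\subset I_3'Z_3+I_4'Z_4,$$
where $\dim A,\dim A'>1/2$. For $r\in J$, the sum of the first four sets $I_iZ_i$ contains $x+rx'+(A+rA')e$. By (II) we can choose $r$ so that $A+rA'$ has positive measure.

The same applies to the next four sets. By (III), the sum of the first eight contains a translate of $J'e$ for some nonempty open interval $J'$.

Fix $s\in I_9$. Countably many translates of $sZ_9+J'e$ cover $sZ_9+\mathbb Re$, which has nonempty interior. By Baire's theorem, $sZ_9+J'e$ is somewhere dense. $\square$

**Proof of Theorem 2.** Suppose that $H$ is covered by closed nowhere dense sets $F_n$. By Lemma 4 we may assume that each member of $\mathcal Z$ is proper and either flat or nowhere flat.

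For every flat $Z\in\mathcal Z$, choose a closed linear hyperplane $L_Z$ a translate of which contains $Z$. Since $Z$ is wide, $e\notin L_Z$. Hence $q$ maps $L_Z$ isomorphically onto $Y$.

There is a vector $w\in H$ lying in none of the $L_Z$. Otherwise, since $q(H)$ is of the second category in $Y$, the set $H\cap L$ would be of the second category in $L$ for some $L=L_Z$. As $H$ is dense, there is $w'\in H\setminus L$. Then $(H\cap L)+\mathbb Rw'\subset H$ would be of the second category in $X=L\oplus\mathbb Rw'$.

Next, let $\mathcal F$ be any countable closed cover of $H$. Let $\mathcal F'$ consist of the closed sets
$$\{y\in X:\ y+IZ\subset F\},$$
where $F\in\mathcal F$, $Z\in\mathcal Z$, and $I\subset(0,\infty)$ is a nonempty open interval with rational ends. We claim that $\mathcal F'$ also covers $H$.

Fix $y\in H$. For every $z\in H$ the line $y+\mathbb Rz$ lies in $H$. By Baire's theorem on this line, $y+Iz\subset F$ for some $I$ and $F$. Thus the countably many closed sets $\{z:y+Iz\subset F\}$ cover $H$. By $(*)$ one of them contains some $Z\in\mathcal Z$, which proves the claim.

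Apply this operation nine times to the cover $\{F_n\}$. Then apply Baire's theorem to the line $\mathbb Rw\subset H$. We obtain $n$, sets $Z_1,\dots,Z_9\in\mathcal Z$, and nonempty open intervals $J,I_1,\dots,I_9$ with
$$Jw+\sum_{i=1}^9I_iZ_i\subset F_n.\tag{6}$$
If all $Z_i$ are nowhere flat, Lemma 6 shows that the left side is somewhere dense. If some $Z_i$ is flat, it has nonempty interior relative to a translate of $L_{Z_i}$. Since $w\notin L_{Z_i}$, the left side of (6) then has nonempty interior in $X$. Both cases contradict the choice of $F_n$. $\square$

**Remarks.** Condition $(*)$ is also necessary: if $H$ is of the second category, the closures of the members of a countable base will serve as $\mathcal Z$. The passage from positive dimension to an interval by means of projections and the Steinhaus theorem follows the idea of Edgar and Miller [17].

## 3. Separable spaces of the second category.

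Consider the following statement.

**(S)** *Let $\Gamma\subset\omega^\omega\times2^\omega$ have a projection of the second category in $\omega^\omega$. Then there is a countable family of closed subsets of $\omega^\omega\times2^\omega$, each having a projection with nonempty interior, such that whenever countably many closed sets cover $\Gamma$, one of them contains a member of this family.*

As usual, $\operatorname{add}(\mathcal M)=\mathfrak c$ means that a union of fewer than $\mathfrak c$ sets of the first category in a Polish space is of the first category.

**Theorem 3.** *If ZFC is consistent, then so is ZFC together with* (S) *and $\operatorname{add}(\mathcal M)=\mathfrak c=\aleph_2$.*

Let $\mathbb T=\omega^{<\omega}$. A subset of $\mathbb T$ is *dense open* if it is closed under extensions and contains an extension of every node. A set is *dense above $u$* if it contains an extension of every extension of $u$, and *somewhere dense* if this holds for some $u$. A set is not somewhere dense precisely when it misses a dense open set.

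A condition of the forcing $\mathbb L$ is a tree $p\subset\mathbb T^{<\omega}$ with a stem, such that for each $s\in p$ extending the stem the set
$$\operatorname{succ}_p(s)=\{\sigma\in\mathbb T:s^\frown\sigma\in p\}$$
contains a dense open set. The order is inclusion. We write $p^+$ for the set of nodes of $p$ extending the stem, and $p_s$ for the set of nodes of $p$ comparable with $s$. Finitely many conditions with the same stem have a common extension with that stem. In particular $\mathbb L$ is ccc.

The generic object is a sequence $(\sigma_n)$ in $\mathbb T$. It is eventually in each dense open set of the ground model, and every node is extended by infinitely many $\sigma_n$. Hence
$$G=\{x\in\omega^\omega:\sigma_n\subset x\text{ for infinitely many }n\}\tag{7}$$
is a dense $G_\delta$-set missing every closed nowhere dense set coded in the ground model.

Say that $s$ *favours* a statement if no condition with stem $s$ forces its negation. The following facts are immediate.

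(i) If $s\in p^+$ favours a statement, some extension of $p_s$ forces it. If a condition forces a statement, its stem favours it.

(ii) If $s$ favours none of finitely many statements, one condition with stem $s$ forces all their negations.

(iii) If $s^\frown\sigma$ favours a statement for a somewhere dense set of $\sigma$, then $s$ favours it.

A set $b$ *hits* a family $\mathcal A$ if $b\cap A$ is infinite for each $A\in\mathcal A$. A forcing has *property* (P) if for each name $\dot a$ for an infinite subset of $\omega$ there is a countable family $\mathcal A$ of infinite subsets of $\omega$ such that $b\cap\dot a$ is forced to be infinite for every ground model set $b$ hitting $\mathcal A$. Of course $\omega$ may be replaced by any countably infinite set of the ground model.

The next lemma is an instance of the preservation results of Brendle and Hrušák [18]; compare [19], [20]. We give a direct proof.

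**Lemma 7.** *Every finite support iteration of $\mathbb L$ has property* (P).

**Proof.** First consider $\mathbb L$ itself. Put
$$A_s=\{m:s\text{ favours }m\in\dot a\},\qquad A_{s,u}=\bigcup_{\sigma\supset u}A_{s^\frown\sigma}.$$
Let $\mathcal A$ consist of those $A_{s,u}$ which are infinite. Suppose that $b$ hits $\mathcal A$ and that $p$ forces $\dot a\cap b\subset m_0$.

Let $s\in p^+$, and let $u$ be a node which, with all its extensions, belongs to $\operatorname{succ}_p(s)$. By (i), $A_{s,u}\cap b\subset m_0$, so $A_{s,u}$ is finite. Choose $v\supset u$ for which $A_{s,v}$ has least cardinality. Then $A_{s,v'}=A_{s,v}$ for all $v'\supset v$, and (iii) gives $A_{s,v}\subset A_s$.

Thus, for a dense open set of successors $\sigma$, the set $A_{s^\frown\sigma}$ is finite and contained in $A_s$. Retain only such successors at every node, obtaining $r\le p$. If $s\in r$ properly extends the stem, then $A_s$ is finite and $A_{s'}\subset A_s$ for all $s'\in r$ extending $s$. By (i), $r_s$ forces $\dot a\subset A_s$, a contradiction.

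We proceed by induction on the length $\delta$ of the iteration $\mathbb P_\delta$. At a successor step, apply (P) for the last factor, and then the induction hypothesis to names for the members of the resulting countable family. If $\delta$ has uncountable cofinality, the name $\dot a$ is equivalent to a name at an earlier stage.

Finally let $\delta_n\uparrow\delta$. Let $\dot A_n$ be the $\mathbb P_{\delta_n}$-name for the infinite set of all $m$ which some condition of the quotient forcing puts into $\dot a$. Let $\mathcal A$ be the union of the countable families given for the $\dot A_n$, and let $b$ hit $\mathcal A$. If $p$ forces $\dot a\cap b\subset m_0$, then $p\in\mathbb P_{\delta_n}$ for some $n$, and $p$ forces $\dot A_n\cap b\subset m_0$. This contradicts the induction hypothesis. $\square$

A *box* is a pair $(\sigma,\tau)$ with $\sigma\in\mathbb T$ and $\tau\in2^{|\sigma|}$. It represents the basic open set $[\sigma]\times[\tau]\subset\omega^\omega\times2^\omega$. A set of boxes is *large* if its first coordinates form a somewhere dense set. In the $\mathbb L$-extension put
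$$\Delta=\{(n,\tau):\tau\in2^{|\sigma_n|}\},\qquad b(B)=\{(n,\tau)\in\Delta:(\sigma_n,\tau)\in B\},$$
where $B$ is a set of boxes. Only finitely many elements of $\Delta$ have a given first coordinate.

**Lemma 8.** *For every $\mathbb L$-name $\dot a$ for an infinite subset of $\Delta$ there is a countable family $\mathcal E$ of large sets with the following property. If a ground model set $B$ of boxes meets each member of $\mathcal E$, then $b(B)\cap\dot a$ is forced to be infinite.*

**Proof.** Let $E_{s,u}$ consist of the boxes $(\sigma,\tau)$ such that $\sigma\supset u$ and $s^\frown\sigma$ favours $(|s|,\tau)\in\dot a$. Let $\mathcal E$ consist of those $E_{s,u}$ which are large. Let $B$ meet each of them. Fix a condition $p$ and an integer $n_0$. We may assume that the stem of $p$ has length at least $n_0$.

We claim that $E_{s,\emptyset}$ is large for some $s\in p^+$. Otherwise, at each node $s$ retain a dense open set of successors $\sigma$ which do not occur in $E_{s,\emptyset}$. For every retained node $s^\frown\sigma$, fact (ii) gives a condition with that stem forcing that $\dot a$ has no element with first coordinate $|s|$.

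Now keep only those nodes which belong to the conditions just attached to their initial segments. Each node has finitely many initial segments, so the resulting tree is a condition below $p$. It forces that all first coordinates in $\dot a$ are smaller than the length of the stem of $p$. Then $\dot a$ is finite, a contradiction.

Take such an $s$, and choose $u$ so that the first coordinates of $E_{s,\emptyset}$ are dense above $u$. Extending $u$, we may assume that $u$ and all its extensions lie in $\operatorname{succ}_p(s)$. Then $E_{s,u}\in\mathcal E$, so there is $(\sigma,\tau)\in B\cap E_{s,u}$. By (i), an extension of $p_{s^\frown\sigma}$ forces $(|s|,\tau)\in\dot a$. It also forces $\sigma_{|s|}=\sigma$, and hence $(|s|,\tau)\in b(B)$. Since $|s|\ge n_0$, the lemma follows. $\square$

**Proof of Theorem 3.** Start with a model of the continuum hypothesis and iterate $\mathbb L$ with finite supports in length $\omega_2$. Denote the intermediate models by $V_\alpha$. The iteration is ccc, and each $V_\alpha$ with $\alpha<\omega_2$ has $\aleph_1$ reals. At a limit stage of uncountable cofinality no new reals appear. Any $\aleph_1$ closed nowhere dense sets of the final model are coded in some $V_\alpha$, and they all miss the next set (7). Therefore $\operatorname{add}(\mathcal M)=\mathfrak c=\aleph_2$.

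Work in the final model. Suppose that $\Gamma\subset\omega^\omega\times2^\omega$ admits no countable family as in (S). We show that its projection is of the first category.

For a large set $E$, let $Z(E)$ be the closed set of points every neighbourhood of which contains a box from $E$. If the first coordinates of $E$ are dense above $u$, then the projection of $Z(E)$ contains $[u]$. Indeed, for $x\in[u]$ choose $(\sigma^j,\tau^j)\in E$ with $\sigma^j\supset x{\restriction}j$. By compactness of $2^\omega$, a subsequence of $(\tau^j)$ converges to some $t$, and $(x,t)\in Z(E)$.

Consequently, for every countable family $\mathcal E$ of large sets we can choose closed sets $F_k^{\mathcal E}$, $k\in\omega$, which cover $\Gamma$ and none of which contains any $Z(E)$, $E\in\mathcal E$. Let $B_k^{\mathcal E}$ be the set of boxes disjoint from $F_k^{\mathcal E}$. It meets every $E\in\mathcal E$.

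Enumerated families $\mathcal E$ and sequences $(B_k^{\mathcal E})_k$ are coded by reals. A closure argument gives $\delta<\omega_2$ of cofinality $\omega_1$ such that $(B_k^{\mathcal E})_k\in V_\delta$ whenever $\mathcal E$ has an enumeration in $V_\delta$. Let $(\sigma_n)$ be the $\mathbb L$-generic sequence added over $V_\delta$, and let $G$ and $\Delta$ be the associated sets. We prove that the projection of $\Gamma$ misses $G$.

Let $x\in G$ and $t\in2^\omega$ be arbitrary points of the final model. The set
$$a=\{(n,\ t{\restriction}|\sigma_n|):\ \sigma_n\subset x\}$$
is an infinite subset of $\Delta$. Apply Lemma 7 to the remainder of the iteration over $V_{\delta+1}$. We obtain in $V_{\delta+1}$ a countable family $\mathcal A$ of infinite subsets of $\Delta$ such that every $b\in V_{\delta+1}$ hitting $\mathcal A$ meets $a$.

The members of $\mathcal A$ are the values of a sequence of $\mathbb L$-names belonging to $V_\delta$. Apply Lemma 8 in $V_\delta$ to each of these names, and let $\mathcal E$ be the union of the resulting families. For every $k$, the set $B_k^{\mathcal E}$ belongs to $V_\delta$ and meets all members of $\mathcal E$. Hence $b(B_k^{\mathcal E})$ hits $\mathcal A$, and so it meets $a$.

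This means that $(x,t)$ lies in a box disjoint from $F_k^{\mathcal E}$. As this holds for all $k$, we have $(x,t)\notin\Gamma$. $\square$

**Theorem 4.** *Assume* (S) *and $\operatorname{add}(\mathcal M)=\mathfrak c$. Let $X_0$ be a separable metrizable topological linear space of the second category in itself. Then every linear subspace of $X_0$ of codimension less than $\mathfrak c$ is of the second category in itself.*

**Proof.** We first prove the following assertion.

$(**)$ *If $H$ is a dense linear subspace of a separable F-space $X$, and $H+\mathbb Re$ is of the second category, then so is $H$.*

We may assume that $X$ is infinite-dimensional and $e\neq0$. For some $N$, the set $M=H+[-N,N]e$ is of the second category. Choose a continuous open surjection $\pi:\omega^\omega\to X$ (see [10, 7.14]) and a continuous surjection $\theta:2^\omega\to[-N,N]$. Put
$$\Psi(x,t)=\pi(x)-\theta(t)e,\qquad\Gamma=\Psi^{-1}(H).$$

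The projection of $\Gamma$ is $\pi^{-1}(M)$, and it is of the second category. Otherwise it would miss a dense $G_\delta$-set $D$. The set $\pi(D)$ is analytic and of the second category in every nonempty open set, so it would be a residual set missing $M$.

Take the countable family given by (S), and let $\mathcal Z$ consist of the closures of the images of its members under $\Psi$. These sets are wide, since $q\Psi(x,t)=q\pi(x)$ and $q\pi$ is open. A countable closed cover of $H$ pulls back under $\Psi$ to a countable closed cover of $\Gamma$. Thus $\mathcal Z$ satisfies $(*)$, and Theorem 2 proves $(**)$.

Now let $H\subset X_0$ have codimension less than $\mathfrak c$, and let $X$ be the completion of $X_0$. The space $X_0$ is the union of fewer than $\mathfrak c$ subspaces $H+E$ with $E$ finite-dimensional. One of them is of the second category in $X$.

Let $X_1$ be the closure of $H$ in $X$. The subspace $X_1+E$ is closed and of the second category, so it equals $X$. Write $E=E_1\oplus E_2$ with $E_2=E\cap X_1$. Then $X=X_1\oplus E_1$ topologically, and therefore $H+E_2$ is of the second category in $X_1$. Applying $(**)$ in $X_1$, we remove the dimensions of $E_2$ one at a time. Hence $H$ is of the second category in its closure, and so in itself. $\square$

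Proposition 1 and Theorems 3, 4 give

**Corollary 1.** *If ZFC is consistent, it neither proves nor refutes that every hyperplane of every separable normed space of the second category in itself is of the second category in itself.*

We return to the continuity question of the introduction. As in [1], a Baire set is a set having the Baire property.

**Corollary 2.** *Assume* (S) *and $\operatorname{add}(\mathcal M)=\mathfrak c$. Let $X$ be a normed space which is either separable and of the second category in itself, or complete.*

(a) *Every subspace of $X$ of codimension less than $\mathfrak c$ is of the second category in itself.*

(b) *A linear functional on $X$ which omits some value on a Baire set of the second category is continuous.*

(c) *Let $f$ be any functional with a linear Gâteaux differential $Df(u_0,h)$ at $u_0\in X$. If $Df(u_0,h)\ne0$ for all $h$ in a Baire set of the second category, then $f$ has a Gâteaux derivative at $u_0$.*

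**Proof.** The separable case of (a) is contained in Theorem 4. Let $X$ be complete, and suppose that a subspace $H$ of codimension less than $\mathfrak c$ is the union of relatively closed, relatively nowhere dense sets $F_n$. By a countable closure argument there is a countable $\mathbb Q$-linear subspace $D\subset H$ such that $D\setminus F_n$ is dense in $D$ for every $n$. Then $H\cap\overline D$ is of the first category in itself and has codimension less than $\mathfrak c$ in the separable Banach space $\overline D$. This contradicts Theorem 4.

By (a), each level set of a discontinuous linear functional is a dense Baire subspace of $X$. It therefore meets every Baire set of the second category. This proves (b), and (c) is a special case. $\square$

**Remarks.** The bound on the codimension in Theorem 4 is sharp, since the finitely supported sequences form a subspace of $\ell_2$ of codimension $\mathfrak c$ which is of the first category in itself. Theorem 1 shows that separability cannot be omitted from Theorem 4 in any model of set theory. It also shows that all three parts of Corollary 2 fail for general normed spaces of the second category: take the discontinuous linear functional whose kernel is $H$.

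Statement (S) asks for countably many closed sets which test all closed covers of a given set. In this respect it is related to the countably perfectly meager sets of Pol and Zakrzewski [21].

We do not know whether an example as in Theorem 1 with density at most $\mathfrak c$ exists in ZFC. By Corollary 1, ZFC does not prove that there is a separable one.
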